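# An exact criterion for the existence of convergent algorithms for split inclusion problems with a reflexive target space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded linear operator from an arbitrary real Banach space $E_1$ into a reflexive, strictly convex and smooth space $E_2$. We seek $x$ with $0\in B(Ax)$, where the maximal monotone operator $B$ is known through its resolvents and a solution is assumed to exist. We prove that a deterministic algorithm converging to a solution for every such $B$ exists if and only if $A(E_1)$ is an $F_\sigma$ set and $E_1/\ker A$ has the Radon–Nikodým property. In that case an inertial shrinking projection algorithm converges strongly. Otherwise no algorithm converges even weakly for all split feasibility problems with exact projections. It follows that convergent algorithms exist for every $A$ exactly when $E_1$ is reflexive. For separable $E_1$ and $F_\sigma$ range, we also give an algorithm whose only prior information about $A$ is one constant, unrelated to its norm.

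**Keywords and Phrases:** Split inclusion problem, split feasibility problem, shrinking projection method, Radon–Nikodým property, operator range.

**2020 AMS Mathematics Subject Classification:** 47J25, 47H05, 46B10, 46B22, 03E15.

## 1 Introduction

Let $E_1,E_2$ be real Banach spaces and $A:E_1\to E_2$ a bounded linear operator. Given maximal monotone operators $B_i:E_i\to2^{E_i^*}$, the split inclusion problem [4, 15] reads:

$$\text{find } x^*\in E_1\text{ such that } 0\in B_1x^*\text{ and } 0\in B_2(Ax^*).\tag{1.1}$$

We work with the form

$$\text{find } x^*\in E_1\text{ such that } 0\in B(Ax^*).\tag{1.2}$$

This is (1.1) with $B_1=0$. Conversely, (1.1) is (1.2) for the operators $x\mapsto(x,Ax)$ and $B_1\times B_2$. We write $\Omega$ for the solution set of (1.2) and call the problem *consistent* if $\Omega\ne\emptyset$. When $B$ is the normal cone of a closed convex set $Q\subset E_2$, we obtain a split feasibility problem [5]:

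$$\text{find } x^*\in E_1\text{ such that } Ax^*\in Q.\tag{1.3}$$

In Hilbert spaces, Byrne *et al.* [4] obtained weak convergence of the resolvent iteration

$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2 .$$

López *et al.* [14] showed how to avoid $\|A\|$ in feasibility problems. Takahashi and Takahashi [19] obtained strong convergence for split problems in Banach spaces by the shrinking projection method of [20]. Kumar and Tamrakar [12] combined these devices with an inertial term in $p$-uniformly convex and uniformly smooth spaces. Their algorithm uses $A$ and $B_2$ only through

$$f(v)=\tfrac1p\|(I-M_\lambda)Av\|^p,\qquad g(v)=A^*J(I-M_\lambda)Av,\tag{1.4}$$

where $M_\lambda$ is the metric resolvent and $J$ is the duality mapping of $E_2$. Reich and Sabach [16], and Combettes and Nguyen [6], proved strong convergence theorems for monotone inclusions in general reflexive spaces.

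All these results give sufficient conditions. They leave open whether reflexivity is necessary, and what can be done in spaces such as $\ell_1$, $L^1$, $L^\infty$ or spaces of measures, which are common in inverse problems.

The aim of this paper is to settle these questions for arbitrary $E_1$, when $E_2$ is reflexive, strictly convex and smooth. Theorem 3.1 shows that there are exactly three possibilities for deterministic algorithms that use resolvents of $B$. Here RNP stands for the Radon–Nikodým property.

| $A(E_1)$ | $E_1/\ker A$ | What can be guaranteed for all consistent problems |
|---|---|---|
| $F_\sigma$ | has RNP | $x_n\to x^*\in\Omega$ in norm |
| $F_\sigma$ | lacks RNP | $Ax_n\to Ax^*$ in norm with $x^*\in\Omega$, but not weak convergence of $x_n$ to a solution |
| not $F_\sigma$ | arbitrary | not even weak convergence of $Ax_n$ to a point of $A(\Omega)$ |

The negative statements hold already for (1.3). They impose no restriction on the form, memory or measurability of the algorithm.

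The closest criterion known to us concerns the equation $Ax=y$. For separable $E_1$ and injective $A$, Vinokurov, Petunin and Plichko [23] showed that $A^{-1}$ is regularizable exactly when $A^*(E_2^*)$ is norming. Example 5.1 shows that inclusions require strictly more. Operators with $F_\sigma$ range appear in the theory of semi-embeddings [3]. Our positive result combines known renorming theorems with the familiar argument for projections onto nested sets [20, 22], and the main novelty is the converse. Its proof borrows the idea of coding trees in nonreflexive spaces from the work of Kaufman [10] and Kurka [13] on norm-attaining functionals.

## 2 Preliminaries

Throughout, $E_1$ is a real Banach space with closed unit ball $U$, the space $E_2$ is reflexive, strictly convex and smooth, and $A:E_1\to E_2$ is bounded and linear. Fix $p,q>1$ with $1/p+1/q=1$. Let $J$ be the derivative of $\frac1p\|\cdot\|^p$ on $E_2$, and put

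$$\Delta_p(y,u)=\tfrac1q\|y\|^p-\langle Jy,u\rangle+\tfrac1p\|u\|^p .$$

Let $B$ be maximal monotone on $E_2$ and $\lambda>0$. The metric resolvent $M_\lambda$ and the relative resolvent $N_\lambda$ are defined by

$$J(y-M_\lambda y)\in\lambda B(M_\lambda y),\qquad Jy-JN_\lambda y\in\lambda B(N_\lambda y).$$

Both are single-valued and everywhere defined (see [17]). If $B$ is the normal cone of $Q$, they are the projections $P_Q$ and $\Pi_Q$, which minimize $\|\cdot-y\|^p$ and $\Delta_p(y,\cdot)$ over $Q$.

**Lemma 2.1.** *Put $H(y)=\{u\in E_2:\langle J(y-M_\lambda y),u-M_\lambda y\rangle\le0\}$. Then $B^{-1}(0)\subset H(y)$ for all $y$. If $y_n\to y$ and $y\in H(y_n)$ for all $n$, then $0\in By$.*

*Proof.* The inclusion follows from monotonicity. With $z_n=M_\lambda y_n$, the condition $y\in H(y_n)$ gives

$$\|y_n-z_n\|^p\le\langle J(y_n-z_n),y_n-y\rangle\le\|y_n-z_n\|^{p-1}\|y_n-y\|.$$

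Hence $z_n\to y$ and $J(y_n-z_n)\to0$. The graph of $B$ is closed, so $0\in By$. $\square$

A norm is *locally uniformly rotund* (LUR) if $\frac12\|a_n\|^2+\frac12\|a\|^2-\|\frac{a_n+a}2\|^2\to0$ implies $a_n\to a$. We use the following classical results.

**Lemma 2.2.**

1. ([21]) *Every reflexive space has an equivalent LUR norm.*
2. (see [18]) *A dual space $X^*$ has RNP if and only if every separable subspace of $X$ has a separable dual.*
3. ([7], [8, Chapter 6]) *If $X$ is weakly compactly generated and $X^*$ has RNP, then $X^*$ has an equivalent dual LUR norm.*
4. ([2]) *A bounded linear surjection between Banach spaces has a continuous right inverse that is bounded on bounded sets.*
5. ([9]) *If $E_1$ is not reflexive, there are $u_i\in U$ and $h_j$ in the unit ball of $E_1^*$ such that $\langle h_j,u_i\rangle=\frac12$ for $j\le i$ and $\langle h_j,u_i\rangle=0$ for $j>i$.*

Let $X$ be the norm closure of $A^*(E_2^*)$ in $E_1^*$. It is weakly compactly generated because $E_2^*$ is reflexive. Let $R:E_1\to X^*$ be the evaluation map, and let $\tilde A:X^*\to E_2$ be the adjoint of $A^*:E_2^*\to X$. Then $\tilde A$ is injective and weak\*-to-weak continuous, and $\tilde AR=A$. In particular, $\ker R=\ker A$.

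**Lemma 2.3** (compare [3])**.** *The following are equivalent:*

1. *$A(E_1)$ is an $F_\sigma$ subset of $E_2$;*
2. *$\overline{A(U)}\subset A(E_1)$;*
3. *$R$ is onto, and thus induces an isomorphism of $E_1/\ker A$ onto $X^*$;*
4. *there is $\kappa\ge1$ such that*
$$\overline{A(U)}\subset\kappa A(U).\tag{2.1}$$

*Proof.* By the bipolar theorem, $R(U)$ is weak\* dense in the unit ball of $X^*$. So $\tilde A$ maps that ball onto $\overline{A(U)}$. Since $\tilde A$ is injective, (2) implies (3). The open mapping theorem gives (3)$\Rightarrow$(4), and (4) gives $A(E_1)=\bigcup_n n\overline{A(U)}$, hence (1).

Suppose that $A(E_1)=\bigcup_nF_n$ with each $F_n$ closed. By Baire's theorem some $A^{-1}(F_n)$ contains a ball $x+rU$. Then $Ax+r\overline{A(U)}\subset F_n\subset A(E_1)$, which gives (2). $\square$

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. A *branch* is an infinite sequence all of whose finite initial segments lie in the tree. Trees form a compact subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. The next fact is known [11, Section 35], and we recall its proof.

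**Lemma 2.4.** *Let $G$ be a Borel set of trees, each of which has a branch. Then some tree with exactly one branch is not in $G$.*

*Proof.* Suppose otherwise. Every Borel set $D\subset\mathbb N^{\mathbb N}$ has the form $h(P)$, where $P\subset\mathbb N^{\mathbb N}$ is closed and $h$ is continuous and injective on $P$ [11, Theorem 13.7]. For $a\in\mathbb N^{\mathbb N}$ put

$$\mathcal T(a)=\{b|k:\ k\ge0,\ b\in P,\ h(b)|k=a|k\}.$$

This tree depends continuously on $a$, and its set of branches is $h^{-1}(a)$. Hence $D=\{a:\mathcal T(a)\in G\}$. The Borel class of $G$ therefore contains every Borel subset of $\mathbb N^{\mathbb N}$, contrary to [11, Theorem 22.4]. $\square$

**Definition 2.5.** An *algorithm for $A$* is a deterministic rule that, at step $n$, chooses $y_n\in E_2$ and $\lambda_n>0$, receives the answers $M_{\lambda_n}y_n$ and $N_{\lambda_n}y_n$, and produces an iterate $x_{n+1}\in E_1$. Each choice is an arbitrary function of the answers received so far. The rule may depend on $E_1$, $E_2$ and $A$ in any way.

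Finite inner loops, such as line searches, are covered by repeating an iterate. The following lemma constructs sets about which even an exact projection reveals very little.

**Lemma 2.6.** *Let $0\ne e\in E_2$. Let $W\subset E_2$ be either a nonempty bounded closed convex set or a closed subspace not containing $e$. Let $\ell_m$ be continuous affine functions on $E_2$ with $|\ell_m(z)|\le2^{-m}(1+\|z\|)$. For $S\subset\mathbb N$, viewed as a point of $\{0,1\}^{\mathbb N}$, put*

$$\phi_S(z)=\max\Big\{0,\sup_{m\in S}\ell_m(z)\Big\},\qquad Q_S=\{z+re:\ z\in W,\ r\ge\phi_S(z)^2\}.$$

*Then $Q_S$ is nonempty, closed and convex, and the following hold.*

1. *Fix $y\in E_2$ and let $\pi(S)$ denote either $P_{Q_S}y$ or $\Pi_{Q_S}y$. Then $\pi$ is locally constant at every $S$ with $\pi(S)\ne\pi(\emptyset)$.*
2. *If an algorithm is run with the normal cone of $Q_S$, its first $n$ answers are constant on each cell of a countable Borel partition of $\{0,1\}^{\mathbb N}$. In particular, every iterate is a countably valued Borel function of $S$.*

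*Proof.* The function $\phi_S$ is nonnegative, convex and $1$-Lipschitz, so $Q_S$ is convex. If $z_k+r_ke$ converges with $z_k\in W$, then $\{z_k\}$ and $\{r_k\}$ are bounded under either assumption on $W$. Reflexivity and the weak lower semicontinuity of $\phi_S^2$ now show that $Q_S$ is closed.

(1) Let $\psi$ be $\|\cdot-y\|^p$ or $\Delta_p(y,\cdot)$, so that $\pi(S)$ is the unique minimizer of $\psi$ on $Q_S$. Write $\pi(S)=z+re$ with $z\in W$ and $r\ge\phi_S(z)^2$.

Suppose first that $\phi_S(z)=0$. Given $z'\in W$ and $r'>0$, put $(z_t,r_t)=(1-t)(z,r)+t(z',r')$. For small $t>0$,

$$\phi_S(z_t)^2\le t^2\phi_S(z')^2\le tr'\le r_t .$$

Thus $z_t+r_te\in Q_S$, and convexity of $\psi$ gives $\psi(\pi(S))\le\psi(z'+r'e)$. By continuity this also holds for $r'=0$. Hence $\pi(S)$ minimizes $\psi$ on $Q_\emptyset$, that is, $\pi(S)=\pi(\emptyset)$.

Suppose now that $c=\phi_S(z)>0$. Choose $N$ with $2^{-N}(2+\|z\|)<c/2$. If $\|z'-z\|<\min\{1,c/2\}$, then $\phi_S(z')>c/2$, while $\ell_m(z')<c/2$ for all $m>N$. Therefore $\phi_{S'}=\phi_S$ near $z$ whenever $S'$ agrees with $S$ on $\{1,\dots,N\}$. For such $S'$, the pair $(z,r)$ is a local minimizer of the convex problem

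$$\min\{\psi(z'+r'e):\ z'\in W,\ r'\ge\phi_{S'}(z')^2\}.$$

It is then a global minimizer, so $\pi(S')=\pi(S)$.

(2) By (1), all fibres of $\pi$ except possibly one are open. Hence there are countably many fibres, and all are Borel. On a cell where the first $n-1$ answers are constant, the point $y_n$ is fixed. Refine this cell by the fibres of the two projections of $y_n$, and proceed by induction. $\square$

Any countable family of continuous affine inequalities can be written as $\ell_m\le0$ with the above normalization, after multiplication by positive constants. We do this below without further comment.

## 3 Main results

Fix $\lambda>0$ and a bounded real sequence $\{\theta_n\}$, and let $H$ be as in Lemma 2.1. When $A(E_1)$ is $F_\sigma$, Lemmas 2.2 and 2.3 allow us to choose:

- a continuous right inverse $\sigma:X^*\to E_1$ of $R$ that is bounded on bounded sets;
- an equivalent dual norm $\|\cdot\|_1$ on $X^*$, taken to be LUR if $E_1/\ker A$ has RNP;
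- an equivalent LUR norm $\|\cdot\|_2$ on $E_2$.

Put $|\xi|^2=\|\xi\|_1^2+\|\tilde A\xi\|_2^2$. These choices do not depend on $B$. Resolvents are always taken in the original norm of $E_2$.

**Algorithm 3.1.** *Choose $x_0,x_1\in E_1$, put $Q_1=E_2$, and for $n\ge1$ let*

$$\begin{cases}v_n=x_n+\theta_n(x_n-x_{n-1}),\\ Q_{n+1}=Q_n\cap H(Av_n),\\ \xi_{n+1}=\arg\min\{|\xi-Rx_0|:\ \xi\in X^*,\ \tilde A\xi\in Q_{n+1}\},\\ x_{n+1}=\sigma(\xi_{n+1}).\end{cases}\tag{3.1}$$

If $A$ is injective, $x_{n+1}$ is simply the point of $A^{-1}(Q_{n+1})$ nearest to $x_0$ in an equivalent norm of $E_1$.

**Theorem 3.1.** *Let $E_1$ be a Banach space, let $E_2$ be reflexive, strictly convex and smooth, and let $A:E_1\to E_2$ be bounded and linear.*

**(I)** *Suppose that $A(E_1)$ is $F_\sigma$ and $E_1/\ker A$ has RNP. For every consistent problem (1.2), Algorithm 3.1 converges strongly to a point of $\Omega$.*

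**(II)** *Suppose that $A(E_1)$ is $F_\sigma$ and $E_1/\ker A$ lacks RNP. For every consistent problem (1.2), Algorithm 3.1 generates a bounded sequence with $Ax_n\to Ax^*$ for some $x^*\in\Omega$. However, for every algorithm there is a consistent problem (1.3) with no solution in the closed linear span of the iterates.*

**(III)** *Suppose that $A(E_1)$ is not $F_\sigma$. For every algorithm there is a consistent problem (1.3) on which $\{Ax_n\}$ does not converge weakly to a point of $Q\cap A(E_1)$.*

*In (II) and (III), the set $Q$ can be chosen to meet $A(E_1)$ in exactly one point.*

*Proof.* The proof has four steps.

**Step 1: Convergence of Algorithm 3.1.** The sets $K_n=\tilde A^{-1}(Q_n)$ are convex, weak\* closed and decreasing. They contain $R(\Omega)$ by Lemma 2.1. The norm $|\cdot|$ is equivalent to that of $X^*$ and weak\* lower semicontinuous. It is strictly convex because $\tilde A$ is injective. Hence the points $\xi_n$ are well defined, and $\bigcap_nK_n$ has a unique point $\xi^*$ nearest to $Rx_0$.

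Put $a_n=\xi_n-Rx_0$ and $a=\xi^*-Rx_0$. The numbers $|a_n|$ are nondecreasing and bounded by $|a|$. Every weak\* cluster point of $\{\xi_n\}$ lies in $\bigcap_nK_n$, so $|a_n|\to|a|$. Since $(\xi_n+\xi^*)/2\in K_n$,

$$\tfrac12|a_n|^2+\tfrac12|a|^2-\Big|\frac{a_n+a}2\Big|^2\le\tfrac12\big(|a|^2-|a_n|^2\big)\to0 .$$

The left side is the sum of the corresponding nonnegative expressions for $\|\cdot\|_1$ and $\|\tilde A\,\cdot\|_2$, so both tend to zero.

Let $x^*=\sigma(\xi^*)$. The sequence $\{x_n\}$ is bounded, and the LUR property of $\|\cdot\|_2$ gives $Ax_n=\tilde A\xi_n\to Ax^*$. In case (I), the norm $\|\cdot\|_1$ is also LUR, so $\xi_n\to\xi^*$ and $x_n\to x^*$.

Since $\{\theta_n\}$ is bounded, $Av_n\to Ax^*$. Also $Ax^*\in H(Av_n)$ for every $n$. Lemma 2.1 gives $x^*\in\Omega$.

**Step 2: The negative statement in (II).** By Lemmas 2.2 and 2.3, $X$ has a separable subspace $X_0$ with nonseparable dual. Choose a separable subspace $Y\subset E_1$ such that

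$$\|h\|=\sup_{u\in U\cap Y}\langle h,u\rangle\qquad(h\in X_0).$$

Let $K$ be the weak\* closure of $R(U\cap Y)$ in $X^*$. By compactness and the bipolar theorem, restriction to $X_0$ maps $K$ onto the unit ball of $X_0^*$. So $K$ is not norm separable. On the other hand,

$$W=\tilde A(K)=\overline{A(U\cap Y)}$$

is a separable bounded closed convex subset of $A(E_1)$.

The operator $A$ is not onto, for otherwise $E_1/\ker A$ would be reflexive and would have RNP. Fix $e\notin A(E_1)$, and take functionals $\gamma_1,\gamma_2,\ldots\in E_2^*$ that separate the points of $W$. Apply Lemma 2.6 to the inequalities

$$\pm(\langle\gamma_j,\cdot\rangle-\rho)\le0\qquad(j\in\mathbb N,\ \rho\in\mathbb Q).$$

For $z\in W$ put $S(z)=\{m:\ell_m(z)\le0\}$. The only zero of $\phi_{S(z)}$ in $W$ is $z$. A point $z'+re$ with $z'\in W$ lies in $A(E_1)$ only if $r=0$. Hence

$$Q_{S(z)}\cap A(E_1)=\{z\}.$$

Now fix an algorithm. By Lemma 2.6, all its iterates on all the sets $Q_S$ lie in one separable closed subspace $Y'\subset E_1$. Choose $\xi\in K\setminus R(Y')$ and put $z=\tilde A\xi$. Since $\tilde A$ is injective, no $x\in Y'$ satisfies $Ax=z$. Thus $Q=Q_{S(z)}$ has the required properties.

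**Step 3: A simplex with one vertex outside the range.** Suppose that $A(E_1)$ is not $F_\sigma$. By Lemma 2.3 there are $b_k\in U$ with $Ab_k\to w\notin A(E_1)$. Let $Y$ be the closed span of the $b_k$, and let $F=\overline{A(Y)}$. The space $F$ is separable. It is infinite-dimensional because $w\in F\setminus A(Y)$. Choose $\gamma_1,\gamma_2,\ldots\in E_2^*$ whose restrictions to $F$ are linearly independent and separate points.

For each $i$, the map $u\mapsto(\langle\gamma_j,Au\rangle)_{j\le i}$ from $Y$ to $\mathbb R^i$ is onto, hence open. Perturbing $b_k$ for a large $k$, we find $u_i\in Y$ with $\|u_i\|\le2$ such that $w_i=Au_i-w$ satisfies

$$\langle\gamma_j,w_i\rangle=0\quad(j<i),\qquad\langle\gamma_i,w_i\rangle\ne0 .$$

Define recursively

$$h_j=\frac{\gamma_j-\sum_{i<j}\langle\gamma_j,w_i\rangle h_i}{\langle\gamma_j,w_j\rangle},\qquad t_j(z)=\langle h_j,z-w\rangle .$$

By induction on $j$, we have $\langle h_j,w_i\rangle=\delta_{ij}$ for all $i$. The $h_j$ have the same linear span as the $\gamma_j$, so they separate the points of $F$.

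For a nonnegative sequence $\tau$ with $\sum_i\tau_i\le1$, put

$$z(\tau)=w+\sum_i\tau_iw_i=\Big(1-\sum_i\tau_i\Big)w+A\Big(\sum_i\tau_iu_i\Big).$$

This is the unique point of $F$ with $t_j(z)=\tau_j$ for all $j$. The set $W$ of all points $z(\tau)$ therefore equals

$$\Big\{z\in F:\ t_j(z)\ge0\text{ for all }j,\ \sum_jt_j(z)\le1\Big\}.$$

It is bounded, closed and convex.

An operator range of finite codimension is closed, whereas $A(E_1)$ is not. We can therefore choose $e\notin A(E_1)+\mathbb Rw$. Then

$$z(\tau)+re\in A(E_1)\iff r=0\ \text{ and }\ \sum_i\tau_i=1.\tag{3.2}$$

**Step 4: Proof of (III).** Reindex the $t_j$ and $\tau_j$ by the finite sequences $s\in\mathbb N^{<\mathbb N}$, and write $si$ for $s$ followed by $i$. Apply Lemma 2.6, with $W$ and $e$ from Step 3, to the inequalities

$$t_\emptyset\le\tfrac12,\qquad\sum_{i\le k}t_{si}\le\tfrac12t_s\quad(\text{all }s,k),\qquad t_s\le0\quad(\text{all }s).$$

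For a tree $\mathcal T$, let $S(\mathcal T)$ select all inequalities of the first two kinds, and those of the third kind with $s\notin\mathcal T$. The map $\mathcal T\mapsto S(\mathcal T)$ is continuous. Write $Q^{\mathcal T}=Q_{S(\mathcal T)}$.

Call a nonnegative family $\tau$ a *flow on $\mathcal T$* if

$$\tau_\emptyset=\tfrac12,\qquad\sum_i\tau_{si}=\tfrac12\tau_s\quad(\text{all }s),\qquad\tau_s=0\quad(s\notin\mathcal T).$$

The inequalities of the first two kinds imply that the sequences of length $l$ have total weight at most $2^{-l-1}$. Under these inequalities, $\sum_s\tau_s=1$ holds exactly when $\tau_\emptyset=\frac12$ and $\sum_i\tau_{si}=\frac12\tau_s$ for every $s$. By (3.2),

$$Q^{\mathcal T}\cap A(E_1)=\{z(\tau):\ \tau\text{ is a flow on }\mathcal T\}.\tag{3.3}$$

In a flow, each node of positive weight has a successor of positive weight, and so lies on a branch. Thus a tree that carries a flow has a branch. A tree with exactly one branch carries exactly one flow, which gives weight $2^{-l-1}$ to the node of length $l$ on that branch. For such a tree, (3.3) consists of one point.

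Fix an algorithm, and let $x_n(\mathcal T)$ be its iterates on $Q^{\mathcal T}$. Let $G$ be the set of trees $\mathcal T$ for which the limits

$$\tau_s=\lim_{n\to\infty}t_s(Ax_n(\mathcal T))$$

exist for all $s$ and form a flow on $\mathcal T$. By Lemma 2.6, $G$ is Borel, and every tree in $G$ has a branch. Lemma 2.4 provides a tree $\mathcal T\notin G$ with exactly one branch. If $\{Ax_n(\mathcal T)\}$ converged weakly to the single point of $Q^{\mathcal T}\cap A(E_1)$, then (3.3) would give $\mathcal T\in G$. This proves (III). $\square$

We now draw some consequences.

**Corollary 3.2.** *For a Banach space $E_1$, the following are equivalent.*

1. *$E_1$ is reflexive.*
2. *For all $E_2$ and $A$ as in Theorem 3.1, some algorithm converges strongly to a solution of every consistent problem (1.2).*
3. *For every compact $A:E_1\to\ell_2$, some algorithm converges weakly to a solution of every consistent problem (1.3).*

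*Proof.* If $E_1$ is reflexive, then $A(U)$ is closed and $E_1/\ker A$ is reflexive, so case (I) applies. Clearly (2) implies (3).

Suppose that $E_1$ is not reflexive. Take $u_i,h_j$ from Lemma 2.2(5), and let $h_0$ be a weak\* cluster point of $\{h_j\}$. Then $\langle h_0,u_i\rangle=0$ for all $i$. The operator $Ax=(2^{-j}\langle h_j,x\rangle)_{j\ge0}$ is compact, and $Au_i\to w=(0,2^{-2},2^{-3},\dots)$. If $Ax=w$, then $\langle h_j,x\rangle=\frac12$ for all $j\ge1$. This forces $\langle h_0,x\rangle=\frac12$, a contradiction. By Lemma 2.3, case (III) applies, so (3) fails. $\square$

**Corollary 3.3.** *In the setting of Theorem 3.1, the following hold.*

1. *If $E_1$ is not isomorphic to a dual space, every injective $A$ falls under (III). This applies to $c_0$, $L^1[0,1]$ and $C[0,1]$.*
2. *If $E_1$ is a separable dual space, every weak\*-to-weak continuous $A$ falls under (I). This applies to $\ell_1$ and to the trace class on $\ell_2$.*
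3. *If $E_1$ is a dual space without RNP, every injective weak\*-to-weak continuous $A$ falls under (II), and Algorithm 3.1 converges weak\* to a solution. This applies to $L^\infty[0,1]$ and to the measures on $[0,1]$.*

*Proof.* Part (1) follows from Lemma 2.3. In (2) and (3), $A(U)$ is weakly compact, so $A(E_1)$ is $F_\sigma$. In (2), $X^*$ is separable and hence has RNP. In (3), every weak\* cluster point $x$ of the bounded sequence $\{x_n\}$ satisfies $Ax=Ax^*$, so $x=x^*$. $\square$

In case (III), a measurable procedure cannot succeed even with complete knowledge of $Q$ and with randomization. Let $\mathcal Q$ be the family of nonempty closed convex subsets of $E_2$, with the $\sigma$-algebra generated by the functions $Q\mapsto\operatorname{dist}(y,Q)$.

**Corollary 3.4.** *Suppose that $A(E_1)$ is not $F_\sigma$. Let $\Theta$ be a probability space, and let $\Phi:\mathcal Q\times\Theta\to E_2$ be such that $\langle\gamma,\Phi\rangle$ is jointly measurable for every $\gamma\in E_2^*$. Then there is $Q\in\mathcal Q$ with $Q\cap A(E_1)=\{y^*\}$ and $\Phi(Q,\omega)\ne y^*$ almost surely.*

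*Proof.* By Lemma 2.6, the map $\mathcal T\mapsto Q^{\mathcal T}$ is measurable. Let $G$ consist of the trees $\mathcal T$ for which $(t_s(\Phi(Q^{\mathcal T},\omega)))_s$ is a flow on $\mathcal T$ with positive probability. This set is Borel by Fubini's theorem. Now apply Lemma 2.4 and (3.3) as in Step 4. $\square$

Algorithm 3.1 does not use $\|A\|$, but the norm $|\cdot|$ and the map $\sigma$ depend on $A$. For separable $E_1$ both can be avoided. The next algorithm uses only the original norm, the quantities (1.4), and a constant $\kappa\geq 1$ satisfying (2.1). One can take $\kappa=1$ if $E_1$ is reflexive, and also in Corollary 3.3(2). The choice of the first admissible term is modelled on the proof of the Kuratowski–Ryll-Nardzewski selection theorem (see [11, Theorem 12.13]).

**Algorithm 3.2.** *Fix a dense sequence in $E_1$, choose $x_0,x_1\in E_1$, and put $C_1=E_1$. For $n\ge1$ let $v_n=x_n+\theta_n(x_n-x_{n-1})$ and*

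$$C_{n+1}=\{u\in C_n:\ pf(v_n)+\langle g(v_n),u-v_n\rangle\le0\}.$$

*For $j=1,\dots,n$, let $c_j^n$ be the first term $d$ of the dense sequence such that*

$$\operatorname{dist}(d,C_{n+1})\le2^{-j}\qquad\text{and, if }j>1,\qquad\|d-c_{j-1}^n\|\le(\kappa+1)2^{1-j}.\tag{3.4}$$

*Choose $x_{n+1}\in C_{n+1}$ with $\|x_{n+1}-c_n^n\|\le2^{1-n}$.*

**Theorem 3.5.** *Let $E_1$ be separable and let (2.1) hold. For every consistent problem (1.2), Algorithm 3.2 converges strongly to a point of $\Omega$.*

*Proof.* The inequality defining $C_{n+1}$ says that $Au\in H(Av_n)$. So $C_n=A^{-1}(Q_n)$ for decreasing closed convex sets $Q_n$, and $C_\infty=\bigcap_nC_n$ contains $\Omega$. The open ball of radius $(\kappa+1)2^{1-j}$ about $c_{j-1}^n$ meets $C_{n+1}$, so (3.4) can always be satisfied.

We claim that

$$\operatorname{dist}(x,C_\infty)\le\kappa\sup_n\operatorname{dist}(x,C_n)\qquad(x\in E_1).\tag{3.5}$$

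Let $r$ exceed the supremum, and take $u_n\in C_n$ with $\|u_n-x\|\le r$. The sequence $\{A(u_n-x)\}$ has a weak cluster point in $r\overline{A(U)}$. By (2.1) this point equals $Au$ with $\|u\|\le\kappa r$. Then $A(x+u)$ lies in every $Q_n$, which proves (3.5).

We show by induction on $j$ that $c_j^n$ equals a fixed point $c_j$ for all large $n$. If $j>1$ and this holds for $j-1$, then (3.5) gives $\operatorname{dist}(c_{j-1},C_\infty)\le\kappa2^{1-j}$. Hence some term of the dense sequence satisfies (3.4) for all large $n$. For $j=1$ the same is true because $C_\infty\ne\emptyset$. Since the sets $C_n$ decrease, the index of the first admissible term is eventually nondecreasing. It is bounded, so it is eventually constant.

For fixed $j$ and large $n$, it follows that

$$\|x_{n+1}-c_j\|\le(\kappa+1)2^{1-j}+2^{1-n}.$$

Thus $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ lies in $C_\infty$, and $v_n\to x^*$. Lemma 2.1 gives $x^*\in\Omega$. $\square$

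## 4 A countable family of weakly relatively nonexpansive mappings

In this section $E_2$ is $p$-uniformly convex and uniformly smooth, so that $\Delta_p(y,u)\ge c\|y-u\|^p$ for some $c>0$ [24]. A mapping $T:E_2\to E_2$ with nonempty fixed point set $F(T)$ is *Bregman weakly relatively nonexpansive* if it has two properties:

- $\Delta_p(Ty,u)\le\Delta_p(y,u)$ for all $y\in E_2$ and $u\in F(T)$;
- if $y_n\to y$ and $y_n-Ty_n\to0$, then $y\in F(T)$.

**Theorem 4.1.** *Let $T_1,T_2,\dots$ be such mappings. Suppose that $A(E_1)$ is $F_\sigma$ and that*

$$\Omega_1=\Big\{x\in\Omega:\ Ax\in\bigcap_iF(T_i)\Big\}\ne\emptyset .$$

*Let $i(n)$ take each value in $\mathbb N$ infinitely often, and replace the second line of (3.1) by*

$$Q_{n+1}=\{u\in Q_n\cap H(Av_n):\ \Delta_p(T_{i(n)}Av_n,u)\le\Delta_p(Av_n,u)\}.$$

*Then $Ax_n\to Ax^*$ for some $x^*\in\Omega_1$. If $E_1/\ker A$ has RNP, then also $x_n\to x^*$.*

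*Proof.* The new inequality is affine in $u$ and holds on $A(\Omega_1)$. Step 1 of Theorem 3.1 therefore gives the stated convergence, with $x^*\in\Omega$ and $Ax^*\in\bigcap_nQ_n$. Along the indices with $i(n)=i$,

$$c\|T_iAv_n-Ax^*\|^p\le\Delta_p(Av_n,Ax^*)\to0 .$$

Since $Av_n\to Ax^*$, we get $Ax^*\in F(T_i)$. $\square$

No AKTT condition, as used in [12, Theorem 4.3], is needed. The assumptions on $A$ are necessary for the respective conclusions, whatever deterministic method is used. Indeed, with $B=0$ and $T_i=\Pi_Q$ the problem is (1.3), and evaluations of $\Pi_Q$ are allowed by Definition 2.5.

### 4.1 Equilibrium problem

Let $Q\subset E_2$ be nonempty, closed and convex, and let $\Psi:Q\times Q\to\mathbb R$ satisfy conditions $(A_1)$–$(A_4)$ of [12]. That is, $\Psi$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. Consider the problem:

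$$\text{find }x^*\in E_1\text{ such that }Ax^*\in Q\text{ and }\Psi(Ax^*,u)\ge0\text{ for all }u\in Q.\tag{4.1}$$

For $y\in Q$ put

$$B_\Psi y=\{\gamma\in E_2^*:\ \Psi(y,u)\ge\langle\gamma,u-y\rangle\text{ for all }u\in Q\},$$

and let $B_\Psi y=\emptyset$ otherwise. This operator is maximal monotone [1], and (4.1) is (1.2) with $B=B_\Psi$. The choice $\Psi=0$ gives (1.3). Theorem 3.1 thus yields the following.

**Theorem 4.2.** *An algorithm using the resolvents of $B_\Psi$ and converging to a solution of every consistent problem (4.1) exists if and only if $A(E_1)$ is $F_\sigma$ and $E_1/\ker A$ has RNP. This holds for both strong and weak convergence.*

## 5 Examples

**Example 5.1.** Let $A:L^r[0,1]\to L^2[0,1]$ be the integration operator $Ax(t)=\int_0^tx(s)\,ds$. All three cases of Theorem 3.1 occur.

- For $1<r<\infty$ the domain is reflexive, so case (I) holds.
- For $r=\infty$, case (II) holds by Corollary 3.3(3).
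- For $r=1$, the images of the unit vectors $n\mathbf 1_{[0,1/n]}$ converge to the constant $1$, which is not in the range. So case (III) holds.

For $r=1$ the range of $A^*$ is norming, so the equation $Ax=y$ is regularizable by [23]. Nevertheless, no algorithm solves every problem $Ax\in Q$ that has a unique solution.

**Example 5.2.** We show that prior information such as $\kappa$ cannot simply be dropped from Theorem 3.5. Take $p=2$, and consider deterministic methods that choose points $v_n$ and learn about $(A,Q)$ only through the values $f(v_n)$ and $g(v_n)$ in (1.4). *No such method converges weakly to a solution of every consistent problem (1.3) in which $A:\ell_1\to\ell_2$ is compact with $F_\sigma$ range.*

Label the coordinates of $\ell_1$ as $x_*$ and $x_{k,i}$, where $k\ge0$ and $i\ge1$. Let $D$ be the set of $\nu\in(\mathbb N\cup\{\infty\})^{\mathbb N}$ with at most one infinite entry. It is a $G_\delta$ subset of a compact metrizable space, hence Polish. For $u\in\ell_1$ and $\nu\in D$, consider the system

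$$x_{0,i}=u_i\ \ (i\ge1),\qquad x_{k,i}=0\ \ (k\ge1,\ i\le\nu_k),\qquad2^{-k}x_*+\sum_ix_{k,i}=(-2)^{-k}\ \ (k\ge1).\tag{5.1}$$

If $\nu_k=\infty$, every solution has $x_*=(-1)^k$.

The left sides of (5.1) define a bounded map of $\ell_1$ onto $\ell_1$. To see this, prescribe arbitrary summable right sides. If some $\nu_k$ is infinite, use $x_*$ to satisfy the last equation for that $k$. For all other $k$, use the free coordinate $x_{k,\nu_k+1}$. In particular, (5.1) is consistent.

Enumerate as $h_1,h_2,\dots$ all functionals that occur as left sides for some $\nu$. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$, and put

$$A_\infty x=\sum_{j\ge1}2^{-j}\langle h_j,x\rangle e_j .$$

System (5.1) prescribes some coordinates of $A_\infty x$. Define $A_\nu$ by replacing the other coordinates by zero. By the surjectivity just proved, the range of the compact operator $A_\nu$ is the image of an $\ell_1$ space under a diagonal map with entries $2^{-j}$. This range is $\sigma$-compact.

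Apply Lemma 2.6 with $W=e_0^\perp$, $e=e_0$ and the inequalities $\pm(z_j-\rho)\le0$, where $j\ge1$ and $\rho\in\mathbb Q$. Let $S=S(u,\nu)$ select the inequalities that concern a prescribed coordinate and hold at its prescribed value. Then $S$ depends continuously on $\nu$, and each of the conditions $A_\nu x\in Q_S$ and $A_\infty x\in Q_S$ is equivalent to (5.1).

The set $Q_S$ is invariant under translations along the unprescribed coordinates $j\ge1$. Hence $(I-P_{Q_S})A_\nu v=(I-P_{Q_S})A_\infty v$, and this vector vanishes in those coordinates. So $f$ and $g$ are the same for $(A_\nu,Q_S)$ and for $(A_\infty,Q_S)$.

By Lemma 2.6(2), the points $v_n$ chosen by the method on all problems $(A_\infty,Q_S)$ form a countable set. Fix $u$ different from the block $(v_{0,i})_i$ of every point $v$ in this set. Then no $v_n$ solves (5.1), so $A_\infty v_n\in Q_\emptyset\setminus Q_{S(u,\nu)}$. By Lemma 2.6(1) and induction, each iterate is a locally constant function of $\nu\in D$.

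Suppose that the method always converged weakly to a solution. The coordinate $x_*$ of the limit would be a pointwise limit of continuous functions on $D$, and so would have a point of continuity by Baire's theorem. But for all large $k$, any given nonempty open subset of $D$ contains a point with $\nu_k=\infty$. This coordinate therefore takes both values $1$ and $-1$ on every nonempty open set, a contradiction.
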